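# A SHORT PROOF OF L'ECUYER'S CONDITIONS FOR UNBIASEDNESS AND FINITE MOMENTS OF LIKELIHOOD RATIO DERIVATIVE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

L'Ecuyer (1995) showed that, under pathwise smoothness and integrability hypotheses, a likelihood ratio derivative estimator is unbiased and has a bounded $k$-th moment. His hypotheses come in a general form and in two forms for independent variates, observed up to a fixed time or a finite stopping time. We prove all three results without strengthening any hypothesis. The simplification comes from taking the $k$-th root of the change of measure before differentiating. The fixed horizon then needs one Cauchy–Schwarz inequality, and the random horizon needs the product rule and one power mean inequality. The general result is obtained by the classical argument, given in full.

( LIKELIHOOD RATIO, DERIVATIVE ESTIMATION, STOPPING TIME )

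## 1. Introduction

This note gives a simpler proof of the main result of L'Ecuyer (1995), which consists of his Propositions 1–3. We keep his names for the assumptions and his numbering of the propositions.

Consider probability measures $P_\theta$ on $(\Omega,\mathcal B)$, indexed by an open interval $\Theta$ and all absolutely continuous with respect to a probability measure $G$. Fix versions $L(\theta,\cdot)=dP_\theta/dG$ and measurable costs $h(\theta,\cdot)$, and put $H=hL$. The expected cost is

$$\alpha(\theta)=\int h(\theta,\omega)\,dP_\theta(\omega)=E_G[H(\theta)]. \tag{1}$$

Primes indicate differentiation in $\theta$, and we often omit $\omega$. The *likelihood ratio derivative estimator* is $\psi=H'$, which equals $h'L+hL'$ when both factors are differentiable. It is unbiased when

$$\alpha'(\theta)=E_G[\psi(\theta)]. \tag{2}$$

Throughout, $k\ge1$ is an integer and $\Upsilon\subseteq\Theta$ is an open interval.

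**ASSUMPTION A1($k$).** There is a measurable set $\Xi$ with $G(\Xi)=1$ for which the following hold.

(a) At each $\theta\in\Upsilon$, the integrals in (1) are finite and $\psi(\theta)$ exists $G$-almost surely.

(b) For $\omega\in\Xi$, the function $H(\cdot,\omega)$ is continuous on $\Upsilon$. It is differentiable at the points of a set $D(\omega)\subseteq\Upsilon$ whose complement in $\Upsilon$ is countable.

(c) Some $G$-integrable $\Gamma:\Omega\to[0,\infty)$ satisfies

$$|\psi(\theta,\omega)|^k\le\Gamma(\omega)\qquad(\omega\in\Xi,\ \theta\in D(\omega)). \tag{3}$$

The result to be proved is that A1($k$) gives (2) and a bounded $k$-th moment throughout $\Upsilon$, and that each of the assumptions A1′($k$), A2($k$) and A3($k$) below implies A1($k$).

The original proof takes (2) from Theorem 1 of L'Ecuyer (1990). Most of its remaining work concerns A2 and A3. There, $\psi$ is written in terms of the score function and raised to the power $k$, and the resulting products are split repeatedly. We replace those calculations by one identity, (7) below. It expresses the quantity to be bounded as the derivative of a product, and the hypotheses become bounds on the factors of that product.

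Several ingredients are known. Deriving (2) from a Lipschitz bound by dominated convergence is standard, and we claim no novelty for it; see L'Ecuyer (1990), Glasserman (1991) and Krivulin (1993, Theorem 4). Krivulin's Lemma 5 bounds the Lipschitz constant of a product of two random functions. Apart from L'Ecuyer's own paper, it is the closest precedent we know for §3.1. Our Lemma 1 is the mean value inequality with countably many exceptions (Dieudonné 1960, §8.5), proved by Zygmund's argument (Saks 1937, Chapter VI). The norm in §3.1 is the usual bounded Lipschitz norm (Dudley 2002, §11.2). Differentiating roots of densities is familiar in statistics; see Le Cam (1970) for square roots and Ay et al. (2018) for $k$-th roots. Glynn and L'Ecuyer (1995) and Rhee and Glynn (2017) treat random horizons for Markov chains under different hypotheses.

In §2 we prove the general result, and in §3 we treat the two horizons. In §4, which is not needed for the proofs, we apply the identity to a queueing example.

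## 2. The General Result and Its Equivalent Form

The first variant allows the domination to be checked under another measure.

**ASSUMPTION A1′($k$).** Parts (a) and (b) of A1($k$) hold. In addition, there are a probability measure $Q$ with $G\ll Q$, a finite version $R=dG/dQ$, and a $Q$-integrable $\tilde\Gamma:\Omega\to[0,\infty)$ such that

$$R(\omega)\,|\psi(\theta,\omega)|^k\le\tilde\Gamma(\omega)\qquad(\omega\in\Xi,\ \theta\in D(\omega)). \tag{4}$$

**PROPOSITION 1.**

(a) *Assumptions A1($k$) and A1′($k$) are equivalent.*

(b) *A1(1) implies that $\alpha$ is differentiable on $\Upsilon$ and satisfies (2) there.*

(c) *If A1(1) holds and $\psi(\cdot,\omega)$ is continuous on $\Upsilon$ for all $\omega\in\Xi$, then $\alpha'$ is continuous on $\Upsilon$.*

(d) *A1($k$) implies $\sup_{\theta\in\Upsilon}E_G|\psi(\theta)|^k\le E_G[\Gamma]<\infty$.*

Since A1($k$) implies A1(1) with the bound $1+\Gamma$, parts (b) and (c) apply for every $k$.

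For $F:\Upsilon\to\mathbb R$, write $\operatorname{Lip}F=\sup_{x\ne y}|F(x)-F(y)|/|x-y|$, which may be infinite.

**LEMMA 1.** *If $F$ is continuous on $\Upsilon$ and differentiable at the points of a set $D\subseteq\Upsilon$ with $\Upsilon\setminus D$ countable, then $\operatorname{Lip}F=\sup_D|F'|$.*

PROOF. Clearly $\operatorname{Lip}F\ge\sup_D|F'|$. Suppose the inequality is strict. After replacing $F$ by $-F$ if necessary, there are $a<b$ and $c>\sup_D|F'|$ such that $\varphi(x)=F(x)-cx$ satisfies $\varphi(a)<\varphi(b)$. Choose $y\in(\varphi(a),\varphi(b))$ outside the countable set $\varphi(\Upsilon\setminus D)$, and let $x$ be the last point of $[a,b]$ with $\varphi(x)=y$. Then $x\in D$, $x<b$, and $\varphi>y$ on $(x,b]$. Hence $\varphi'(x)\ge0$, contradicting $F'(x)<c$. ■

PROOF OF PROPOSITION 1. To pass from A1($k$) to A1′($k$), take $Q=G$. Conversely, delete the $G$-null set $\{R=0\}$ from $\Xi$. Put $\Gamma=\tilde\Gamma/R$ where $R>0$, and $\Gamma=0$ elsewhere. Then (3) holds and $E_G[\Gamma]\le E_Q[\tilde\Gamma]$, which proves (a).

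Under A1($k$), Lemma 1 gives, on $\Xi$ and for distinct $\theta,\eta\in\Upsilon$,

$$\left|\frac{H(\eta)-H(\theta)}{\eta-\theta}\right|\le\Gamma^{1/k}. \tag{5}$$

For fixed $\theta$, the quotient tends to $\psi(\theta)$ almost surely as $\eta\to\theta$. This gives (d), and for $k=1$ dominated convergence gives (b). In case (c), (5) shows that $|\psi|\le\Gamma$ on $\Upsilon\times\Xi$, so the right side of (2) is continuous by dominated convergence. ■

## 3. Independent Variates

Let $\zeta_1,\zeta_2,\dots$ be independent under each of $P_\theta$, $G$ and $Q$. Under these measures, $\zeta_i$ has density $f_{i,\theta}$, $g_i$ and $q_i$, respectively. Mass functions are also allowed. The supports are nested:

$$\{f_{i,\theta}>0\}\subseteq\{g_i>0\}\subseteq\{q_i>0\}\qquad(\theta\in\Theta).$$

The sample point is $\omega=(\zeta_1,\dots,\zeta_N)$. The horizon $N\ge1$ is either a constant $t$ or a stopping time $\tau$. As in L'Ecuyer's model, the stopping rule does not involve $\theta$, and $\tau$ is almost surely finite under the measures considered. Comparing densities on each event $\{N=n\}$ gives

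$$L=\prod_{i=1}^N\frac{f_{i,\theta}(\zeta_i)}{g_i(\zeta_i)},\qquad R=\prod_{i=1}^N\frac{g_i(\zeta_i)}{q_i(\zeta_i)}.$$

Define

$$u_i(\theta)=\frac{f_{i,\theta}(\zeta_i)}{\big[q_i(\zeta_i)\,g_i(\zeta_i)^{k-1}\big]^{1/k}},\qquad Y=h\,u_1\cdots u_N. \tag{6}$$

All ratios with index $i$ are taken to be zero when $g_i(\zeta_i)=0$. Since $R$ does not depend on $\theta$,

$$R^{1/k}H=Y,\qquad\text{and hence}\qquad R^{1/k}\psi=Y'\ \text{ wherever }\psi\text{ exists}. \tag{7}$$

Both horizons use the same smoothness hypothesis.

**ASSUMPTION S.** At each $\theta\in\Upsilon$, the derivatives $h'(\theta)$ and $f'_{i,\theta}(\zeta_i)$, $i\le N$, exist $Q$-almost surely. For $\omega$ in a measurable set $\Xi$ with $Q(\Xi)=1$, the functions $h(\theta,\omega)$ and $f_{i,\theta}(\zeta_i)$, $i\le N$, are continuous on $\Upsilon$. They are differentiable at the points of a set $D(\omega)\subseteq\Upsilon$ with countable complement in $\Upsilon$.

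This is part (a) of L'Ecuyer's A2, except that he requires the logarithmic derivative of $f_{i,\theta}$ to exist almost surely. His requirement implies ours.

**LEMMA 2.** *Under S, Assumption A1′($k$) holds if there is a $Q$-integrable $W\ge0$ such that, $Q$-almost surely,*

$$|Y(\theta)|^k\le W\quad\text{and}\quad|Y'(\theta)|^k\le W\qquad\text{for all }\theta\in D(\omega). \tag{8}$$

PROOF. Delete the exceptional null set from $\Xi$. Then $G(\Xi)=1$, because $G\ll Q$. Since $H$ is a finite product, S gives A1(b) and the almost sure existence of $\psi(\theta)$. By (7), the second bound in (8) is (4). The first extends to $\Upsilon$ by continuity and gives $E_G|H(\theta)|^k\le E_Q[W]$, so the integrals in (1) are finite. ■

The next two assumptions are L'Ecuyer's, rewritten by means of

$$u_i^k=\frac{f_{i,\theta}^k}{q_i\,g_i^{k-1}},\qquad (u_i')^k=\frac{(f'_{i,\theta})^k}{q_i\,g_i^{k-1}}.$$

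### 3.1. Fixed Horizon

**ASSUMPTION A2($k$).** Assumption S holds with $N=t$. For $i\le t$, the suprema over $D(\omega)$ of $|h|^{2k}$, $|h'|^{2k}$, $|u_i|^{2k}$ and $|u_i'|^{2k}$ are $Q$-integrable.

**PROPOSITION 2.** *A2($k$) implies A1′($k$), and therefore A1($k$).*

PROOF. The norm $\|F\|=\sup_\Upsilon|F|+\operatorname{Lip}F$ is submultiplicative, because
$\operatorname{Lip}(F_1F_2)\le\sup|F_1|\operatorname{Lip}F_2+\sup|F_2|\operatorname{Lip}F_1$.
For continuous functions it can be computed from rational arguments alone. Computed in that way, $\|h\|$ is measurable and $\|u_i\|$ is a measurable function of $\zeta_i$, so the $\|u_i\|$ are independent.

By Lemma 1 and the density of $D(\omega)$, A2($k$) says that $\|h\|$ and the $\|u_i\|$ belong to $L^{2k}(Q)$. Thus (8) holds with $W=(\|h\|\,\|u_1\|\cdots\|u_t\|)^k$, and the Cauchy–Schwarz inequality gives

$$(E_Q[W])^2\le E_Q\big[\|h\|^{2k}\big]\prod_{i=1}^tE_Q\big[\|u_i\|^{2k}\big]<\infty.\qquad■$$

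### 3.2. Random Horizon

**ASSUMPTION A3($k$).** Assumption S holds with $N=\tau$. There are measurable functions $\Gamma_{1i},\Gamma_{2i}\ge1$ such that $|u_i|^{8k}\le\Gamma_{1i}(\zeta_i)$ on $\Upsilon$, and $|u_i'|^{4k}\le\Gamma_{2i}(\zeta_i)$ wherever the derivative exists in $\Upsilon$. Moreover, these five variables are $Q$-integrable:

$$\sup_{D(\omega)}|h|^{4k},\qquad\sup_{D(\omega)}|h'|^{2k},\qquad\tau^{4k-2},\qquad\sum_{i=1}^\tau\Gamma_{2i}(\zeta_i),\qquad\prod_{i=1}^\tau\Gamma_{1i}(\zeta_i). \tag{9}$$

**PROPOSITION 3.** *A3($k$) implies A1′($k$), and therefore A1($k$).*

PROOF. Let $M\ge1$ be the maximum of the five variables in (9), and put $m=M^{1/(8k)}$. Fix $\omega\in\Xi$ and $\theta\in D(\omega)$. Then $|h|\le m^2$ and $|h'|\le m^4$. Since $\Gamma_{1i}\ge1$, every subproduct of $u_1\cdots u_\tau$ lies in $[0,m]$. The power mean inequality and $4k-1\le\frac32(4k-2)$ give

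$$\Big(\sum_{j=1}^\tau|u_j'|\Big)^{4k}\le\tau^{4k-1}\sum_{j=1}^\tau|u_j'|^{4k}\le M^{3/2}M=(m^5)^{4k}.$$

Hence $|Y|\le m^3$ and, by the product rule,

$$|Y'|\le m\Big(|h'|+|h|\sum_{j=1}^\tau|u_j'|\Big)\le m\,(m^4+m^2m^5)\le2m^8.$$

So (8) holds with the integrable function $W=2^kM$. ■

## 4. An Example: Customers in a Busy Cycle

Lemma 2 can also be applied directly. Take an M/M/1 queue with arrival rate 1 and mean service time $\theta\in(0,1)$. Let $\zeta_i=(S_i,A_i)$ consist of the $i$-th service time and the following interarrival time. Let $h=\tau$ be the number of customers in the first busy cycle, and simulate under $G=P_{\theta_0}$, where $0<\theta_0<1$. We show that $\psi(\theta^*)$ is unbiased and has finite variance whenever

$$0<\theta^*<\frac{2\theta_0}{1+\sqrt{\theta_0}}. \tag{10}$$

We use one known fact (Kleinrock 1975, §5.9): under $P_b$ with $0<b<1$, the variable $z^\tau$ is integrable for $0\le z\le z_0(b)=(1+b)^2/(4b)$. Note that $z_0(b)>1$.

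As $b$ increases through $(0,\sqrt{\theta_0})$, the harmonic mean $\theta_b=2b\theta_0/(b+\theta_0)$ increases through the interval (10). For these $b$,

$$\frac{b\theta_0}{\theta_b^2}=\frac{(b+\theta_0)^2}{4b\theta_0}<z_0(b).$$

By continuity, we can choose such a $b$ and a number $a$ with $0<a<\theta^*<\theta_b$ so that $c=\sqrt{b\theta_0}/a$ satisfies $c^2<z_0(b)$. Take $k=2$, $Q=P_b$ and $\Upsilon=(a,\theta_b)$. Assumption S holds, and on $\Upsilon$,

$$u_i=\frac{\sqrt{b\theta_0}}{\theta}\,e^{-(1/\theta-1/\theta_b)S_i}\le c,\qquad|u_i'|=u_i\,\frac{|S_i-\theta|}{\theta^2}\le\frac{c\,(S_i+1)}{a^2}.$$

Thus $|Y|$ and $|Y'|$ are at most $Z=a^{-2}c^\tau\tau\sum_{j\le\tau}(S_j+1)$.

Here $c^\tau\in L^p(Q)$ for some $p>2$, and the tail of $\tau$ decays geometrically. For every $r\ge1$, the Minkowski and Cauchy–Schwarz inequalities bound the $L^r(Q)$ norm of the sum by $\|S_1+1\|_{L^{2r}(Q)}\sum_jQ(\tau\ge j)^{1/(2r)}<\infty$. By Hölder's inequality, $W=Z^2$ is integrable, so Lemma 2 and Proposition 1 apply.

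The table compares (10), with endpoints rounded down, to the intervals reported in §4.3 of L'Ecuyer (1995).

| $\theta_0$ | L'Ecuyer (1995) | Interval (10) |
|---|---|---|
| 0.2 | (.1261, .2407) | (0, .2763) |
| 0.5 | (.4090, .5450) | (0, .5857) |
| 0.8 | (.7514, .8233) | (0, .8445) |

Variances of such queueing estimators have also been studied directly, for instance by Asmussen and Rubinstein (1993). We offer (10) as an illustration and claim no priority for it.

## 5. Conclusion

Propositions 1–3 have been proved using only dominated convergence, elementary calculus and standard inequalities. Parts (b)–(d) of Proposition 1 follow the classical route. The gain is in Propositions 2 and 3, where the original proof does most of its calculation. One norm estimate replaces displays (16)–(18) of L'Ecuyer (1995), and two short estimates replace the chain of six inequalities in his (21)–(22). The score function is never introduced.

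The argument also settles two technical points. In Proposition 1(a), the bound $\tilde\Gamma/R$ is measurable by construction. In Proposition 2, independence is applied to functions of a single $\zeta_i$, even though $D(\omega)$ may depend on the whole sample path.
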